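# ONE STEP AND $L$ CLASSES: THE POWER AND LIMITS OF DIVIDE-AND-CONQUER DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dividing the data into classes improves few-step diffusion sampling in experiments, but the convergence theory of DC-DPM gives the same rate with and without classes. This paper determines how much a division can achieve in one step. Every bounded distribution can be divided into $L$ classes so that **one** evaluation of the exact class denoiser gives squared Wasserstein error $O(1/L)$, in any dimension. For finite datasets, the minimax probability of missing the target is exactly $1/L$. This division may assign a data point several labels at random. A second, greedy construction uses ordinary labels on a repeated dataset of $N$ points and reaches Wasserstein error $\varepsilon$ with $O(\varepsilon^{-2}\log N)$ classes, which is nearly optimal in $N$. We then show that a small training loss cannot guarantee such gains. With $\varepsilon$-accurate denoisers, every sampler needs $\Omega((d/\log(dL/\varepsilon))^{1/3})$ steps in the worst case, however the data are divided.

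## 1 INTRODUCTION

Diffusion models generate data by applying a denoiser many times (Ho et al., 2020), so their cost is governed by the number of denoising steps.

This number is now well understood for unconditional models. Benton et al. (2024) showed that $\tilde O(d)$ steps suffice in dimension $d$. Xun & Price (2026) proved that $\tilde\Omega(\sqrt d)$ queries are necessary when the scores are approximate. Chen et al. (2026) and Wang & Zhang (2026) then gave samplers with $\tilde O(\sqrt d)$ queries for sufficiently accurate scores.

DC-DPM (Anonymous) divides the data into classes and learns a denoiser for each. Its experiments show the largest gains at small step counts, and the gains depend on the division. Its theory shows that every division converges, but at a rate that does not reflect the division. This leaves the main question open: *how many steps can a good division save?*

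In this paper, we show that with exact class denoisers a good division saves all steps but one. For any number of steps and any schedule ending at low noise, some division into $L$ classes has error essentially $1/L$. The individual classes need not be sampled accurately. We arrange them so that the sampler for each class generates the *next* class, and the errors cancel in the mixture. We also give an explicit division based on nearest neighbors, and lower bounds for both constructions.

These samplers evaluate the denoiser far from the noisy data. We prove that accuracy on the noisy data alone is not enough: under that assumption, polynomially many steps are necessary even with $\exp(d^{0.99})$ classes chosen with full knowledge of the data. The lower bounds cited above do not cover this case, because a division can write information about the dataset into the class denoisers.

Appendix A contains the proofs.

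## 2 BACKGROUND: DIVIDE-AND-CONQUER DIFFUSION AND ITS CONVERGENCE

### 2.1 DIVISIONS AND CLASS DENOISERS

Let $Y\sim\mu$ be a data point in $\mathbb R^d$ and let $x_t=\alpha_tY+\sigma_tZ$. Here $Z\sim\mathcal N(0,I)$, $\alpha_t^2+\sigma_t^2=1$, and $\alpha_t$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$.

A *division* into $L$ classes gives each point $y$ the label $l$ with some probability $\pi_l(y)$. Equivalently, it is a decomposition $\mu=\sum_l b_l\mu_l$, so the data distribution is unchanged. We call the division *$K$-fold* if every $\pi_l(y)$ is a multiple of $1/K$. This amounts to listing each point $K$ times and partitioning the list. An ordinary partition is $1$-fold.

The class denoiser and the class weights are

$$\bar y^l(x,t)=\mathbb E[Y\mid x_t=x,\,l],\qquad a^l(x,t)=\mathbb P(l\mid x_t=x).$$

### 2.2 THE FIXED-CLASS SAMPLER

Fix times $0<t_1<\dots<t_T\le1$ with $t_1<1$. The fixed-class sampler draws $l\sim b$ and $x_{t_T}\sim\mathcal N(0,I)$, and computes

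$$x_{t_{i-1}}=\gamma_ix_{t_i}+\gamma_i'\,\bar y^l(x_{t_i},t_i)+\zeta_iz_i\quad(i=T,\dots,2),\qquad X=\bar y^l(x_{t_1},t_1),\tag{1}$$

with independent standard Gaussians $z_i$. With the DDPM coefficients, this is Algorithm 4 of DC-DPM with $t_0=0$. For $T=1$ it is the *one-step sampler* $X=\bar y^l(Z,t_1)$.

The existing analysis bounds the error within each class and then averages over classes. It therefore requires small steps and cannot detect cancellation between classes.

We measure error by the Wasserstein distance $W_2(X,\mu)$ and by

$$\operatorname{miss}(X,\mu)=\inf\ \mathbb P(\|X-Y\|\ge1/4),$$

where the infimum is over couplings with $Y\sim\mu$. Clearly $W_2^2\ge\operatorname{miss}/16$.

## 3 METHOD

We first construct two divisions, then prove lower bounds for them, and finally consider learned denoisers. One assumption on the data is used throughout.

**Assumption 1** *The distribution $\mu$ is supported in the unit ball of $\mathbb R^d$.*

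For bounded data, this only fixes the scale. Put $n=\min\{d,4\log(2N)\}$ if $\mu$ is supported on $N$ points, and $n=d$ otherwise.

### 3.1 A DIVISION THAT CANCELS THE SAMPLING ERROR

Let $\zeta$ be the size of the fresh noise in the last denoiser input: $\zeta=1$ if $T=1$, and $\zeta=\zeta_2$ otherwise. Define

$$\kappa=\frac{\sigma_{t_1}^2\sqrt n}{\alpha_{t_1}\zeta}.$$

For the one-step sampler, $\kappa\to0$ as $t_1\to0$. The same holds for DDPM with $t_2$ fixed, since $\zeta/\sigma_{t_1}\to1$.

**Proposition 1** *Fix $L,T\ge1$ and any times and coefficients in Eq. (1) with $\zeta>0$.*

*(i) If $\mu$ has finite support, there are a division into $L$ classes of equal mass and a random data point $Y'$, coupled with $X$, such that*

$$\mathrm{TV}(Y',\mu)\le\frac1L,\qquad\mathbb E\|X-Y'\|^2\le\kappa.$$

*(ii) For every $\mu$ and $\eta>0$, some division into $L$ classes satisfies*

$$W_2(X,\mu)\le\frac2{\sqrt L}+\sqrt\kappa+\eta.$$

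*If $\mu$ has no atoms, this division can be an ordinary partition.*

Thus $O(\varepsilon^{-2})$ classes and one step give Wasserstein error $\varepsilon$ in every dimension. By comparison, returning the class mean requires $e^{\Omega(d)}$ classes for small constant error on the sphere. If the data points are $\Delta$-separated, rounding $X$ to the nearest one gives total variation error at most $1/L+4\kappa/\Delta^2$.

The idea is as follows. Let $F(\nu)$ be the distribution generated with the denoiser of $\nu$, which may be very far from $\nu$. A fixed-point argument gives a $\nu$ such that $\nu,F(\nu),\dots,F^{L-1}(\nu)$ average to $\mu$. With these as the classes, the generated mixture is

$$\frac1L\sum_{l=1}^LF^l(\nu)=\mu+\frac{F^L(\nu)-\nu}{L}.\tag{2}$$

This uses only that the sampler is continuous in $\nu$ and lands on the support of $\nu$.

### 3.2 AN EXPLICIT DIVISION

The division above is not explicit, and its label probabilities may be extremely small. Both features can be removed at the cost of a factor $n$ in the number of classes.

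Give each data point a supply equal to its mass. Let a steady stream of Gaussian noise drain the supplies, each noise vector drawing on its nearest point that is not yet exhausted. Class $l$ consists of the mass drained between times $(l-1)/L$ and $l/L$, suitably rounded.

**Proposition 2** *Let $\mu$ have finite support and let $L\ge2$. This procedure gives an $L^2$-fold division, independent of $t_1$, such that for all sufficiently small $t_1$ the one-step sampler satisfies*

$$W_2(X,\mu)\le5\sqrt{n/L}.$$

### 3.3 OPTIMALITY

**Proposition 3** *Consider the one-step sampler, with any noise level, possibly depending on the class.*

*(i) For all $L\ge1$ and $\eta>0$, there is a finite dataset on which every division into $L$ classes has $\operatorname{miss}(X,\mu)\ge1/L-\eta$.*

*(ii) For all $L,K\ge1$, there is a dataset with $\log N=O(L\log(2LK))$ on which every $K$-fold division into $L$ classes has $\operatorname{miss}(X,\mu)\ge1/2$.*

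Proposition 1(i) and Markov's inequality give $\operatorname{miss}\le1/L+16\kappa$. Letting $t_1\to0$ identifies the minimax error.

**Corollary 1** *For the one-step sampler, with suprema over finitely supported $\mu$ in all dimensions and infima over $t_1$ and divisions into $L$ classes,*

$$\sup\inf\ \operatorname{miss}(X,\mu)=\frac1L,\qquad\frac1{16L}\le\sup\inf\ W_2^2(X,\mu)\le\frac4L.$$

For $L^2$-fold divisions of at most $N$ points, Propositions 2 and 3(ii) place the worst-case number of classes needed for $W_2\le1/6$ between order $\log N/\log\log N$ and order $\log N$.

### 3.4 LEARNED DENOISERS

If a network has root-mean-square error $\varepsilon$ on pure-noise inputs, the one-step Wasserstein bounds increase by at most $\varepsilon$. The usual training objectives control the error on different inputs, namely the noisy data.

**Assumption 2** *For every $t\in(0,1]$, under the joint law of the noisy data $x_t$ and its label $l$,*

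$$\mathbb E\|y_\theta^l(x_t,t)-\bar y^l(x_t,t)\|^2+\mathbb E\|a_\phi(x_t,t)-a(x_t,t)\|^2\le\varepsilon^2.$$

These two terms are the excess losses of the two training algorithms of DC-DPM.

We now allow a much larger family of samplers. A *general sampler* is a randomized algorithm that works in adaptive rounds, with at most $P$ queries per round. A query $(x,t)$ returns $a_\phi(x,t)$ and all $L$ vectors $y_\theta^l(x,t)$. Its only other access to the data is an advice string of at most $2^{d^{2/3}}$ bits, which may depend on the dataset and the division. The advice can hold class proportions or class-specific schedules, for example. This model covers both merging strategies of DC-DPM, with stochastic or deterministic solvers.

**Proposition 4** *There are universal constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1]$, $\lambda=\log(2dLP/\varepsilon)$ and $d\ge C\lambda$. For every general sampler with at most $c(d/\lambda)^{1/3}$ rounds, there is a finite dataset such that **every** division into $L$ classes admits functions $y_\theta,a_\phi$ satisfying Assumption 2 for which, whatever the advice,*

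$$W_2(X,\mu)\ge1/200.$$

The dataset is a random tree whose levels become decodable at slightly different noise levels. The main difficulty is that the division is chosen after the tree. We show that below the current level, *every* class denoiser has a short approximate description (Lemma 5). A counting argument then limits the number of nodes that a sampler can reach per round.

## 4 RELATED WORK

The first line of related work conditions diffusion models on clusters or discrete latents (Bao et al., 2022; Xu et al., 2024; DC-DPM). It supplies the samplers and the empirical motivation. To our knowledge, it contains no one-step guarantee for general data.

The second line concerns lower bounds. Random codebooks and likelihood thresholds come from Xun & Price (2026). Kou & Wang (2026), following Anari et al. (2024), use blocks with staggered thresholds to prove a $\tilde\Omega(d^{1/3})$ round bound for unconditional scores in total variation. Our exponent arises from the same balance. Proposition 4 obtains it for arbitrary data-dependent divisions and for Wasserstein error comparable to the radius of the data. Lemma 5, which makes this possible, is a version of soft covering (Wyner, 1975) that is uniform over all bounded weightings of the codewords.

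Our constructions also borrow classical ideas. Lemma 1 is a standard consequence of Brouwer's theorem, and Eq. (2) is the orbit averaging of Krylov and Bogolyubov. The draining procedure is the simultaneous eating rule of Bogomolnaia & Moulin (2001), and the transport by nested convex sets of Bogachev & Kolesnikov (2009) is a continuous relative. Lemma 2 is in the spirit of the movement bounds for nested convex bodies of Bubeck et al. (2020).

## 5 CONCLUSION

With exact class denoisers, $L$ classes reduce the reverse process to one step with minimax error $1/L$. When only the training loss is controlled, polynomially many steps remain necessary for every division into at most $\exp(d^{0.99})$ classes.

Two gaps remain. For finite datasets, our upper bounds require random labels or repeated points, and we do not prove them for $1$-fold divisions. For learned denoisers, the optimal exponent of $d$ lies between our $1/3$ and the unconditional $1/2$.

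# A PROOFS

Let $h(z)=\sup_{y\in\operatorname{supp}\mu}|\langle z,y\rangle|$. Then

$$\mathbb E\,h(Z)^2\le n.\tag{3}$$

Indeed, $h(z)\le\|z\|$. For $N$ points we also have $\exp(\mathbb Eh^2/4)\le\sum_i\mathbb E\exp(\langle Z,y_i\rangle^2/4)\le\sqrt2N$.

## A.1 PROOF OF PROPOSITION 1

Call a map $G$ from the probability simplex to itself *face-preserving* if $\nu_i=0$ implies $G(\nu)_i=0$.

**Lemma 1** *Every continuous face-preserving map $G$ is surjective.*

*Proof.* Fix a target $p$. Put $e_i(\nu)=(p_i-G(\nu)_i)_+$ and $E=\sum_ie_i$. By Brouwer's theorem, $\nu\mapsto(\nu+e(\nu))/(1+E(\nu))$ has a fixed point, at which $E\nu_i=e_i$.

If $E>0$, then $p_i>G(\nu)_i$ on the support of $\nu$. This is impossible, because $G(\nu)$ gives that support mass one. Hence $E=0$ and $G(\nu)=p$. $\square$

*Proof of Proposition 1.* Split the support of $\mu$, up to a null set, into finitely many cells $Q_i$ of positive mass and diameter at most $\eta/2$. For part (i), use single points. For $\nu$ in the simplex, put $P_\nu=\sum_i\nu_i\,\mu(\cdot\mid Q_i)$.

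Run Eq. (1) with the denoiser of $P_\nu$. Then draw $Y'$ from the posterior of $P_\nu$ at $(x_{t_1},t_1)$, and let $F(\nu)$ be the law of the cell of $Y'$. Explicitly,

$$F(\nu)_i=\mathbb E\,\frac{\nu_ig_i(x_{t_1})}{\sum_j\nu_jg_j(x_{t_1})},\qquad g_i(x)=\int e^{-\|x-\alpha_{t_1}y\|^2/2\sigma_{t_1}^2}\,\mu(dy\mid Q_i).$$

The map $F$ is face-preserving. The denoiser is a ratio of integrals of continuous functions over the unit ball, with positive denominator. It is therefore jointly continuous in its input and in the data law, with the weak topology. For fixed noise, $x_{t_1}$ is thus continuous in $\nu$, and $F$ is continuous by dominated convergence.

Apply Lemma 1 to $G=\frac1L\sum_{l=0}^{L-1}F^l$ to obtain $\nu$ with $G(\nu)_i=\mu(Q_i)$ for all $i$. The classes $\mu_l=P_{F^{l-1}(\nu)}$ with $b_l=1/L$ form a division of $\mu$. By Eq. (2), applied to cell probabilities, the cell of $Y'$ is within total variation $1/L$ of the cell of $Y$. In particular,

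$$W_2(Y',\mu)\le2/\sqrt L+\eta/2.$$

The output $X$ is the conditional mean of $Y'$ given $(x_{t_1},l)$. The Jacobian of $\bar y^l(\cdot,t_1)$ is $\alpha_{t_1}/\sigma_{t_1}^2$ times the conditional covariance. Write $x_{t_1}=u+\zeta z$, with $z$ standard Gaussian and independent of $(u,l)$. Gaussian integration by parts gives

$$\mathbb E\|X-Y'\|^2=\frac{\sigma_{t_1}^2}{\alpha_{t_1}}\,\mathbb E\operatorname{div}\bar y^l(x_{t_1},t_1)=\frac{\sigma_{t_1}^2}{\alpha_{t_1}\zeta}\,\mathbb E\langle z,X\rangle\le\kappa.$$

The last step uses $\langle z,X\rangle\le h(z)$ and Eq. (3). This proves (i) and the bound in (ii).

Finally, suppose that $\mu$ has no atoms. Each $\pi_l$ is constant on each cell. Subdivide the cells into pieces of diameter at most $\eta'$, and cut each piece into $L$ sets with masses in the proportions $\pi_l$. As $\eta'\to0$, the class laws of this partition converge weakly to $\mu_l$. By the continuity above, the outputs converge pointwise and boundedly. For small $\eta'$, the additional error is at most $\eta/2$. $\square$

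## A.2 PROOF OF PROPOSITION 2

For a nonempty set $A$ of data points, put

$$f_A(z)=\max_{y\in A}\left(\langle z,y\rangle-\|y\|^2/2\right).$$

This function is convex. For almost every $z$, its gradient is the unique point of $A$ nearest to $z$.

**Lemma 2** *For nonempty sets $A_0\supseteq A_1\supseteq\dots\supseteq A_r$,*

$$\sum_{j<r}\mathbb E\|\nabla f_{A_j}(Z)-\nabla f_{A_{j+1}}(Z)\|^2\le6n.$$

*Proof.* Let $f=f_{A_j}$, $g=f_{A_{j+1}}$ and $\varphi=f-g\ge0$. For a mollification $\tilde f$ of $f$, integration by parts and convexity give

$$\mathbb E\langle\nabla\tilde f,\nabla\varphi\rangle=\mathbb E\big[\varphi\,(\langle Z,\nabla\tilde f\rangle-\Delta\tilde f)\big]\le\mathbb E[\varphi h].$$

By bounded convergence, $\mathbb E\langle\nabla f,\nabla\varphi\rangle\le\mathbb E[\varphi h]$. Hence

$$\mathbb E\|\nabla f-\nabla g\|^2\le\mathbb E\|\nabla g\|^2-\mathbb E\|\nabla f\|^2+2\,\mathbb E[(f-g)h].$$

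The right side telescopes in $j$. Since $f_{A_0}-f_{A_r}\le2h+1/2$, the sum is at most $1+4\mathbb Eh^2+\mathbb Eh\le6n$. $\square$

*Proof of Proposition 2.* Let $V_A$ be the law of $\nabla f_A(Z)$. It charges every point of $A$, because Voronoi cells have nonempty interior. Define the remaining supply by

$$r(0)=\mu,\qquad r'(s)=-V_{A(s)},\qquad A(s)=\operatorname{supp}r(s).$$

This process is piecewise linear with at most $N$ phases, and $r(s)$ has mass $1-s$. Therefore $\mu=\int_0^1V_{A(s)}\,ds$.

Put $s_l=(l-1)/L$, and give class $l$ the mass $\int_{s_l}^{s_l+1/L}V_{A(s)}\,ds$. Its support is $A(s_l)$. As $t_1\to0$, its denoiser at $Z$ converges almost surely to $\nabla f_{A(s_l)}(Z)$. Coupling through the same $Z$ gives

$$W_2^2\Big(\frac1L\sum_lV_{A(s_l)},\,\mu\Big)\le\int_0^{1/L}\sum_l\mathbb E\|\nabla f_{A(s_l)}(Z)-\nabla f_{A(s_l+u)}(Z)\|^2\,du\le\frac{6n}L.$$

Here Lemma 2 is applied, for each $u$, to the sets at times $s_1,s_1+u,s_2,s_2+u,\dots$

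To round the division, take $L^2$ copies of each point $y$. Give $\lceil(L^2-L)\pi_l(y)\rceil$ copies to class $l$, and any remaining copies to class 1. The class supports are unchanged, and so are the limiting denoisers. Each class keeps at least a fraction $1-1/L$ of its mass, so the limiting output changes by at most $1/L$ in total variation.

The limiting error is thus at most $\sqrt{6n/L}+2/\sqrt L$, which is less than $5\sqrt{n/L}$. $\square$

## A.3 PROOF OF PROPOSITION 3

Fix an integer $G$ and $\delta\in(0,1/L)$. Take $G$ groups of $M$ points in dimension $N=GM$, with the uniform distribution. A point $i$ in group $g$ is

$$y_i=r_ge_i,\qquad r_g=1-\frac{g-1}{2G},$$

where the $e_i$ are orthonormal. Put $a=\sqrt{2\log M}$ and $H=10\log(2Ga/\delta)$. Choose $M$ so that $a^2\ge40GH$, which is possible with $\log M=O(G\log(2G/\delta))$.

In class $l$, the output is $X=\sum_iw_iy_i$, where $\sum_iw_i=1$ and

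$$w_i\propto\pi_l(y_i)e^{\beta\xi_i},\qquad\xi_i=r_gZ_i-\alpha_tr_g^2/2,\qquad\beta=\alpha_t/\sigma_t^2.$$

Say that $X$ *hits* $i$ if $\|X-y_i\|<1/4$. This forces $w_i>1/2$. Say that class $l$ *occupies* a group if the average of $\pi_l$ over that group is at least $\delta$.

**Lemma 3** *If a class occupies group $g$, then at any noise level its output hits a group $g'>g$ with probability at most $\delta$.*

*Proof.* Group $g$ contains a set $J$ of at least $\delta M/2$ points with $\pi_l\ge\delta/2$. Each of the following events fails with probability at most $\delta/3$.

1. $\max_iZ_i\le a+H/a$. A union bound gives failure probability at most $Ge^{-H}$.
2. $\max_{j\in J}Z_j\ge a-H/a$. Since $\mathbb P(Z_j\ge x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$, the failure probability is at most $\exp(-\delta e^{H/2}/(12a))$.
3. At least $|J|/4$ indices $j\in J$ have $Z_j\ge0$. By Hoeffding's inequality, the failure probability is at most $e^{-|J|/8}$.

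Assume all three, and let $i$ lie in a group $g'>g$. If $\beta\ge a/10$, the maximizer $j$ in event 2 satisfies

$$\xi_j-\xi_i\ge(r_g-r_{g'})(a-1)-2H/a\ge\frac a{4G}.$$

Then $w_i/w_j\le(2/\delta)e^{-a^2/(40G)}\le1$, so $w_i\le1/2$.

If $\beta<a/10$, events 1 and 3 give

$$w_i\le\frac{e^{\beta(a+H/a)}}{(\delta^2M/16)\,e^{-\beta/2}}\le\frac{16\,e^{a^2/5}}{\delta^2M}=\frac{16}{\delta^2M^{3/5}}\le\frac12.\qquad\square$$

*Proof of Proposition 3.* (i) The heaviest class has mass at least $1/L>\delta$, so it occupies some group. Let $g$ be the first such group. Let $b$ be the total mass of all classes that occupy a group numbered at most $g$.

These classes hold mass at least $g/G-L\delta$ within the first $g$ groups. The heaviest class also holds mass at least $1/L-\delta-1/G$ in the later groups. Hence

$$b\ge g/G+1/L-1/G-(L+1)\delta.$$

By Lemma 3, the later groups are hit with probability at most $1-b+\delta$, whereas their mass is $1-g/G$. Therefore

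$$\operatorname{miss}(X,\mu)\ge1/L-1/G-(L+2)\delta.$$

Take $G$ large and $\delta$ small.

(ii) For each class, mark the first group that it occupies, if there is one. Also mark its support within the groups that it does not occupy. Nonzero label probabilities are at least $1/K$, so the marked mass is at most $L/G+LK\delta$.

By Lemma 3, an unmarked point is hit with probability at most $\delta$. Taking $G=4L$ and $\delta=1/(8LK)$ gives $\operatorname{miss}\ge1-\frac14-\frac18-\frac18=\frac12$. $\square$

## A.4 PROOF OF PROPOSITION 4

Set

$$\delta=e^{-10\lambda},\qquad k=\lfloor c_1(d/\lambda)^{1/3}\rfloor,\qquad m=\lfloor d/k\rfloor.$$

We choose $c_1$ small, then $C$ large and $c$ small. Then $km\ge d/2$, and each of

$$k,\qquad m/(k^2\lambda),\qquad m/(d^{2/3}\lambda^{1/3})$$

exceeds any required constant.

### A.4.1 The dataset

For $\mathbf c\in\{\pm1\}^m$, let $\mathsf N_{s,\mathbf c}=\mathcal N(s\mathbf c,I_m)$, and let $\mathsf N_s$ be its average over $\mathbf c$. The likelihood ratio is

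$$R_s(\mathbf c,x)=\frac{d\mathsf N_{s,\mathbf c}}{d\mathsf N_s}(x)=\prod_i(1+c_i\tanh(sx_i)).$$

For every $x$, its average over $\mathbf c$ is one.

Under $\mathsf N_{s,\mathbf c}$, the variable $\log R_s$ is a sum of $m$ i.i.d. terms $\iota$ with $\iota\le\log2$ and $\mathbb Ee^{-\iota}=1$. These terms are subexponential, uniformly in $s$. Their mean $I(s)$ is the mutual information of a sign $\xi$ observed as $s\xi+Z$. By Guo et al. (2005), $I'(s)=s\,\mathbb E\operatorname{Var}(\xi\mid s\xi+Z)$, which is continuous and lies in $(0,s]$ for $s>0$.

Put $B=\lceil e^{mI(1/2)}\rceil\le e^{m/8+1}$ and $s_\pm=\frac12e^{\pm1/(2k)}$. The gaps $m|I(s_\pm)-I(1/2)|$ have order $m/k$. Since $m/k^2$ is a large multiple of $\lambda$, Bernstein's inequality gives

$$\mathsf N_{s,\mathbf c}(R_s<B/\delta)\le\delta\quad(s\ge s_+),\qquad\mathsf N_{s_-,\mathbf c}(R_{s_-}>\delta^4B)\le\delta^2.\tag{4}$$

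Take a $B$-ary tree of depth $k$. Give each non-root node $u$ an independent uniform codeword $\mathbf c_u\in\{\pm1\}^m$. A leaf $w$ with path $w_1,\dots,w_k=w$ defines the point

$$y_w=d^{-1/2}\big(e^{-1/k}\mathbf c_{w_1},\ e^{-2/k}\mathbf c_{w_2},\dots,\ e^{-1}\mathbf c_{w_k},\ 0,\dots,0\big)$$

in the unit ball. Let $W$ be a uniform leaf and $Y=y_W$.

Block $j$ of $x_t/\sigma_t$ has law $\mathsf N_{s_j,\mathbf c_{W_j}}$, where $s_j=e^{-j/k}\alpha_t/(\sigma_t\sqrt d)$. Let $J=J(t)$ be the number of blocks with $s_j\ge s_+$. Then $s_j\le s_-$ for all $j\ge J+2$.

The *decoder* processes a query $(x,t)$ from the root. At level $j\le J$, it selects the child $u$ that maximizes $R_{s_j}(\mathbf c_u,\cdot)$ on block $j$ of $x/\sigma_t$. It moves to $u$ if this value is at least $B/\delta$, and otherwise stops. Let $\hat v(x,t)$ be its final node.

**Lemma 4** *With probability at least $0.9$ over the codewords, $\mathbb P(\hat v(x_t,t)\ne W_J)\le21k\delta$ for every $t$.*

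*Proof.* Let $e_j(s)$ be the error probability of the maximum-likelihood child at level $j$ and amplitude $s$, given the true parent. It is nonincreasing in $s$, since a weaker observation can be simulated from a stronger one.

Averaged over the codewords, each wrong child passes the threshold with probability at most $\delta/B$, by Markov's inequality. With Eq. (4), this gives $\mathbb Ee_j(s_+)\le2\delta$. Thus $\sum_je_j(s_+)\le20k\delta$ with probability at least $0.9$. For any codewords, the true children fail their thresholds with total probability at most $k\delta$. $\square$

### A.4.2 Every division has short approximate denoisers

For a node $u$ of depth $j$ and a function $g$ from the leaves below $u$ to $[-1,1]$, define the signed measure

$$\Gamma_{u,g}=\operatorname*{avg}_{w\text{ below }u}\ g(w)\bigotimes_{i>j}\mathsf N_{s_-,\mathbf c_{w_i}}.$$

For $j=k$, this is a number.

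**Lemma 5** *There are families $\mathcal F_j$ of signed measures, not depending on the codewords, with $\log_2|\mathcal F_j|\le2^m$ and the following property. With probability at least $0.9$, simultaneously for all $u$ and $g$, the measure $\Gamma_{u,g}$ is within $L^1$ distance $\eta=5\sqrt{k\delta}$ of $\mathcal F_j$.*

*Proof.* Work in $\mathcal H=L^2(\mathsf N_{s_-})$. Write $R_{\mathbf c}=R_{s_-}(\mathbf c,\cdot)$ and $f_{\mathbf c}=R_{\mathbf c}\mathbf 1\{R_{\mathbf c}\le\delta^4B\}$, so that $\|f_{\mathbf c}\|^2\le\delta^4B$. Define

$$\Sigma=\mathbb E_{\mathbf c}R_{\mathbf c}R_{\mathbf c}^*,\qquad\tilde\Sigma=\mathbb E_{\mathbf c}f_{\mathbf c}f_{\mathbf c}^*.$$

View $R$ and $f$ as kernels from $L^2$ of the uniform cube to $\mathcal H$. By the Schur test, both have operator norm at most one. The kernel $R-f$ is nonnegative. Its integral in $x$ is at most $\delta^2$ by Eq. (4), and its average in $\mathbf c$ is at most one, so its norm is at most $\delta$. Hence $\tilde\Sigma\preceq\Sigma+2\delta I$.

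We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $q\times q$ matrices with $X_i\preceq bI$ and $\|\sum_i\mathbb EX_i^2\|\le v$, it states that

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge x\Big)\le q\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Apply this to $(f_{\mathbf c}f_{\mathbf c}^*-\tilde\Sigma)/B$ over the children of a node, on the span of all the $f_{\mathbf c}$. We may take $q\le2^m$, $b=v=\delta^4$ and $x=\delta$. The failure probability is at most $2^me^{-1/(3\delta^2)}$, and there are at most $2^d$ internal nodes. Thus, with probability at least $0.9$, every internal node satisfies

$$\operatorname*{avg}_{\text{children }u'}f_{\mathbf c_{u'}}f_{\mathbf c_{u'}}^*\preceq\Sigma+3\delta I.$$

Put $r=k-j$ and $f_w=\bigotimes_{i>j}f_{\mathbf c_{w_i}}$. Tensoring with a positive operator preserves order, so induction from the leaves gives

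$$\operatorname*{avg}_{w\text{ below }u}f_wf_w^*\preceq(\Sigma+3\delta I)^{\otimes r}\preceq\Sigma^{\otimes r}+6k\delta I.\tag{5}$$

Expanding the product that defines $R$ gives $\Sigma^{\otimes r}=\sum_{S\subseteq[rm]}\tau_S\tau_S^*$, where $\tau_S=\prod_{i\in S}\tanh(s_-x_i)$. These functions are orthogonal. Also $\|\tau_S\|^2\le e^{-|S|}$, because

$$\mathbb E\tanh^2(s_-x_i)\le s_-^2(1+s_-^2)<1/e.$$

Let $\mathcal V$ be the span of the $\tau_S$ with $|S|\le D=\lceil10\lambda\rceil$. Then $\Sigma^{\otimes r}\preceq\delta I$ on $\mathcal V^\perp$, and

$$\dim\mathcal V\le(ed/D)^D\le\exp(2D^{1/3}d^{2/3})\le2^{m/2}.$$

The function $f_g=\operatorname{avg}_wg(w)f_w$ is within $L^1$ distance $k\delta^2$ of the density of $\Gamma_{u,g}$. For a unit vector $\psi$, Cauchy–Schwarz gives $\langle\psi,f_g\rangle^2\le\operatorname{avg}_w\langle\psi,f_w\rangle^2$. By Eq. (5), $\|f_g\|\le2$ and $\operatorname{dist}(f_g,\mathcal V)\le\sqrt{7k\delta}$.

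Take for $\mathcal F_j$ a $\delta$-net of the radius-two ball in $\mathcal V$, viewed as densities with respect to $\mathsf N_{s_-}^{\otimes r}$. It needs at most $(5/\delta)^{\dim\mathcal V}\le2^{2^m}$ elements. The total error is at most $k\delta^2+\sqrt{7k\delta}+\delta\le\eta$. $\square$

**Lemma 6** *On the events of Lemmas 4 and 5, every division admits functions $y_\theta,a_\phi$ that satisfy Assumption 2 and have the following form. Each node has a record of at most $2^{4m}$ bits, which includes its children's codewords. The answer to $(x,t)$ is a fixed function of $(x,t)$, the node $\hat v(x,t)$ and its record.*

*Proof.* Put $y_{w,0}=1$ and $g_{l,i}(w)=\pi_l(y_w)y_{w,i}$ for $0\le i\le d$. For each child $u$ of $v$, the record of $v$ stores $\mathbf c_u$ and the indices of approximants to all the $\Gamma_{u,g_{l,i}}$. For a leaf $v$, it stores these indices for $u=v$. Its length is at most $B(m+L(d+1)2^m)\le2^{4m}$.

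Fix $t$ and condition on $W_J=v$. The first $J$ blocks and the padding then carry no further information. Let $q_{l,i}$ be the density of the later blocks of $x_t/\sigma_t$, weighted by $g_{l,i}(W)$. Then

$$\mathbb E[Y_i\mid x_t,l,v]=q_{l,i}/q_{l,0},\qquad\mathbb P(l\mid x_t,v)=q_{l,0}\Big/\sum_{l'}q_{l',0}.$$

For $J<k$, the density $q_{l,i}$ is obtained from

$$\operatorname*{avg}_{\text{children }u}\ \mathsf N_{s_{J+1},\mathbf c_u}\otimes\Gamma_{u,g_{l,i}}$$

by applying $x\mapsto\rho_jx+\sqrt{1-\rho_j^2}\,z$ to each block $j\ge J+2$. Here $\rho_j=s_j/s_-\le1$ and $z$ is fresh Gaussian noise. This operation contracts $L^1$ and does not depend on the codewords. The record therefore determines functions $\hat q_{l,i}$ with $\|\hat q_{l,i}-q_{l,i}\|_1\le\eta$. For $J=k$, these are numbers stored in the record.

Define coordinate $i$ of $y_\theta^l$ as a minimizer $\xi\in[-1,1]$ of $|\xi\hat q_{l,0}-\hat q_{l,i}|$. Comparing $\xi$ with the true ratio gives

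$$|\xi q_{l,0}-q_{l,i}|\le2|\hat q_{l,0}-q_{l,0}|+2|\hat q_{l,i}-q_{l,i}|.$$

Integrating and summing over $l$ bounds the mean absolute error by $4L\eta$.

Likewise, let $a_\phi$ minimize $\sum_l|a_l\sum_{l'}\hat q_{l',0}-\hat q_{l,0}|$ over probability vectors $a$. The same comparison bounds its mean $\ell^1$ error by $4L\eta$.

The actual functions use $\hat v$ in place of $W_J$. They return zero and the uniform vector if the decoder stops early. By Lemma 4, this adds at most $42k\delta$ to each error. By Jensen's inequality, removing the conditioning on $W_J$ from the targets does not increase the errors. Each error is at most two pointwise, so the left side of Assumption 2 is at most

$$2(d+1)(4L\eta+42k\delta)\le248\,Ld^{3/2}\sqrt\delta\le\varepsilon^2.\qquad\square$$

### A.4.3 Few nodes can be reached

**Lemma 7** *Let $p_u\ge0$ be independent with $\sum_u\mathbb Ep_u\le\delta$, and let $S\ge1$. Call $u$ heavy if $p_u>\delta/S$. With probability at least $1-e^{-S}$, at most $3S$ indices are heavy and the other $p_u$ sum to at most $3\delta$.*

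*Proof.* Put $U=\sum_u\min(Sp_u/\delta,1)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^U\le e^{2S}$. Hence $U\le3S$ with probability at least $1-e^{-S}$, which gives both claims. $\square$

*Proof of Proposition 4.* Fix a sampler with $T\le c(d/\lambda)^{1/3}$ rounds, and pad each round to exactly $P$ queries.

A *table* consists of an advice string and a list of nodes with arbitrary records. There are at most $\exp(2^{5m}M)$ tables with at most $M$ nodes. A table defines a simulation of the sampler, which decodes and answers queries using the stored records. If a needed record is missing or malformed, the simulation makes fixed dummy queries in later rounds and outputs zero. For a fixed table, the simulation does not depend on the true codewords.

Put $M_i=2^{7mi}$. For each $i\le T$ and each table with at most $M_i$ nodes, we apply Lemma 7 with $S=2^{6m}M_i$, as follows.

*Queries ($i<T$).* Draw a uniformly chosen query from round $i+1$ of the simulation. For $u$ of depth $j$, let $p_u$ be the probability that $j\le J(t)$, the true decoder reaches the parent of $u$, and $\mathbf c_u$ passes the threshold.

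Given the codewords at depths less than $j$, the $p_u$ of depth $j$ are independent. The decoder reaches at most one parent, and each of its $B$ children passes with probability at most $\delta/B$. Hence $\sum_u\mathbb Ep_u\le\delta$, and Lemma 7 applies at each depth.

*Output ($i=T$).* Put $j_0=\lfloor k/2\rfloor$. For $u$ of depth $j_0$, let $p_u$ be the probability that the simulated output is within $1/100$ of some $y_w$ below $u$, comparing only the blocks after $j_0$. These $p_u$ are independent.

The compared blocks contain $d'\ge mk/2\ge d/4$ coordinates. Each such coordinate of $y_w$ has magnitude at least $1/(e\sqrt d)$. Being within $1/100$ therefore allows at most $0.003d'$ sign disagreements. By Hoeffding's inequality,

$$\sum_u\mathbb Ep_u\le B^ke^{-0.48d'}\le e^{-mk/10}\le\delta.$$

*Choice of the dataset.* The total failure probability of all these applications of Lemma 7 is at most

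$$\sum_{i\le T}k\exp\big((2^{5m}-2^{6m})M_i\big)\le0.1.$$

Fix codewords for which they all succeed and the events of Lemmas 4 and 5 hold. This choice does not involve the division or the advice.

Now take any division, the functions of Lemma 6, and any advice. Let $A_0$ consist of the root. Given $A_i$, form the table with the true advice and the true records on $A_i$. Let $A_{i+1}$ be $A_i$ together with the heavy nodes of this table. By induction,

$$|A_{i+1}|\le M_i+3k2^{6m}M_i\le M_{i+1}.$$

Run the sampler and the simulations with the same randomness. Suppose that the decoder visits only nodes of $A_i$ during the first $i$ rounds. Then the sampler and the simulation on $A_i$ issue the same queries in round $i+1$. The simulated queries make the decoder leave $A_{i+1}$ with probability at most $3k\delta P$. Consequently, the true output agrees with the simulation on $A_T$ except with probability $3k\delta PT$.

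For the table on $A_T$, the number of heavy nodes at depth $j_0$ is at most $2^{7m(T+1)}$. This is at most $B^{j_0}/10$, because $\log B\ge mI(1/2)$, $c$ is small and $k$ is large. Thus $W_{j_0}$ is heavy with probability at most $1/10$. Under any coupling of $X$ and $Y=y_W$,

$$\mathbb P(\|X-Y\|\le1/100)\le\frac1{10}+3\delta+3k\delta PT\le\frac12.$$

It follows that $W_2(X,\mu)\ge1/200$. $\square$
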